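# Scalable Search of Bounded-Degree Tensor Roadmaps: A Factor of Three, Tight under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor product of single-robot roadmaps contains near-optimal multi-robot paths, but searching it exhaustively takes time $n^{\Theta(R)}$ for $R$ robots and $n$ roadmap vertices. This work determines the path quality attainable when $R$ may not appear in the exponent. The roadmaps are arbitrary undirected graphs with unit-length edges, one per robot. Each vertex has at most $\Delta$ neighbors and conflicts, and the cost is total distance. A randomized planner finds a $(3+\varepsilon)$-approximate plan in time $f(R,\Delta,\varepsilon)\,n^{O(1)}$. Under the randomized Exponential Time Hypothesis (ETH), no fixed ratio below $3$ is possible in such time. Given collision oracles, the planner also applies to continuous robots of bounded size, relative to the best trajectory of a prescribed clearance.

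## I. Introduction and Prior Work

A standard approach to multi-robot planning builds a roadmap for each robot and searches their tensor product [2], [3]. Dobson, Solovey, Shome, Halperin and Bekris [1] showed that this product is asymptotically optimal. They proposed dRRT\* in order to combine that guarantee with scalability. Their evidence for scalability is experimental, and their analysis does not bound the search time. This leaves open how good a plan can be guaranteed without paying for the size of the product.

Later work gives finite-sample guarantees for the tensor roadmap [4]. For squares or discs among polygons with $n$ vertices, there is a bicriteria approximation scheme running in time $f(R,\varepsilon)n^{O(R)}$ [5]. In both cases $R$ stays in the exponent. Fixed-parameter algorithms are known for point robots on one common graph, including an additive approximation [6], [7]. They do not cover robots with different roadmaps and general conflicts.

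This work answers the question for roadmaps and conflict relations of bounded degree. Ratio $3+\varepsilon$ is attainable with an absolute exponent of $n$ (Theorem 1). Ratio $3-\varepsilon$ is not, unless randomized ETH fails (Theorem 2). The obstruction comes from robots that are locked together at the start and differently locked at the target. A planner can separate such robots, bring them back, and reassemble them, which triples their travel. Doing better requires solving a hard constraint satisfaction problem.

Several ingredients have precedents. Aronov et al. [8] kept two or three moving robots in contact to reduce the dimension. Enlarging a team only when another robot interferes is the principle of M\* [9]. Parking places appear in [5], [6], random landmarks with a stretch-three detour in [10], and dynamic programming over subsets for trees in [11].

## II. Problem Setup and Notation

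Robot $i$ has an undirected roadmap $G_i$. The vertex sets are disjoint and have $n$ vertices in total. Some pairs of vertices from different roadmaps are *in conflict*. The roadmap edges and conflict pairs form a graph of maximum degree at most $\Delta$. Distances between vertices refer to this graph, and $N_r(W)$ is the $r$-neighborhood of $W$.

A *configuration* $x$ of a team of robots gives each member $i$ a place $x_i\in G_i$, with no conflicts. It is also viewed as a set of vertices, and $x_A$ is its restriction to $A$. A *plan* is a sequence of configurations in which each *move* takes one robot along one edge. Its length is its number of moves. Plans can be reversed, and can be restricted to a smaller team.

The objective is a short plan from $S$ to $T$ for all robots. Let $L$ be the optimal length.

Let $\mathrm{Reach}_i(x,M,r)$ be the set of places that $i$ can reach from $x$ in plans with at most $r$ moves, all made by robots of $M$. The argument $M$ is omitted when it is the whole team.

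Put $c=3R$ and $\Lambda=\lceil\log_2 n\rceil$. The constants $c_0,c_1,\dots$ and those in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$ and $\Delta$, while the exponent in $n^{O(1)}$ is absolute. *Bounded* means bounded by a computable function of $R,\Delta,\varepsilon$. *Polylogarithmic* means at most a bounded power of $\Lambda$. Instances of bounded size are solved exhaustively, so $n$ is assumed large. "A.a.s." means with probability $1-o(1)$.

A *sample at scale $\ell$* is a set $Y$ containing each vertex independently with probability $p=\min(1,\Lambda^5/\ell)$. By Chernoff's bound, the following holds a.a.s. for all members $F$ of any fixed family of $n^{O(R)}$ sets:

$$|F\cap Y|\le 2p|F|+\Lambda^2,\qquad |F\cap Y|\ge p|F|/2\ \text{ if }\ p|F|\ge\Lambda^2. \tag{1}$$

Every set to which (1) is applied below is specified by at most two configurations, a team, a robot and a radius, so it belongs to such a family.

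## III. Methods for Composite Space Planning

**Convoy plans.** The *convoy plan* from $x$ to $y$ is a shortest plan through configurations that each lie in $N_c(x\cup y\cup\{v\})$ for some vertex $v$. There are $O(n)$ such configurations.

**Probes.** Fix a cap $H$ and a set $\mathcal A$ of vertices, called *anchors*. Take a configuration $x$, a subteam $M$ and a leader $i\in M$. Run breadth-first search from $x$ using only moves of $M$, examined in a fixed global order. Allow only configurations in which each robot is at its place in $x$ or within $c$ of $i$. Stop when $i$ has been seen at $H$ places. The *probe* $\Phi(x,M,i)$ is the set of places where $i$ was seen.

Let $\Phi(W)$ be the union of all probes from configurations, of any team, contained in $W$. Define

$$\mathrm{cl}(W)=N_{c+1}(W)\cup\big(\mathcal A\cap N_{2c+1}(\Phi(W))\big),\qquad W^+=\mathrm{cl}^{R+1}(W).$$

The planner guesses $L$ and two scales $\sigma\le\rho\le L$, with $L/\sigma$ bounded. It uses $\mathcal A=N_c(Y\cup S\cup T)$ for a sample $Y$ at scale $L$, and a cap $H_0$ equal to $L$ times a polylogarithmic factor.

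Let $\mathrm{List}(W)$ result from applying $^+$ to $W\cup S\cup T$ a sufficiently large bounded number of times. A configuration is *known* if it lies in $\mathrm{List}(\emptyset)$. It is *listed* if it lies in $\mathrm{List}(\{v\})$ for some $v$. By (1), each of these sets has polylogarithmic size.

**Hops.** Let a team $B$ wait at a known configuration $y$, and let $q,q'$ be listed configurations of a team $A$ disjoint from $B$. The *hop* from $(q,y)$ to $(q',y)$ is the shortest of the following candidates.

- The convoy plan.
- For each team $C\supseteq A$ and each pair of listed extensions of $q,q'$ to $C$, the following plan. Delete the vertices in conflict with $y$, and build the subgraph of Theorem 3 below for team $C$ with $\ell=2\sigma$. Find the plan in it with the fewest moves of $A$, and restrict that plan to $A$.
- The same construction with the roadmaps further restricted to $\Phi(\mathrm{List}(\{v\}))$, for each $v$.

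Let $\mathrm{dist}_y(q,q')$ be the length of a shortest chain of hops.

**Shelters.** Let $\alpha,\beta$ be configurations of teams containing $A$. The triple $(A,\alpha,\beta)$ is *sheltered* if there are at least $\Lambda L$ vertices $u$ with the following property. For some configuration $z\subseteq N_c(u)$ of $A$, the convoy plans that replace the $A$-part of $\alpha$, and of $\beta$, by $z$ both have length at most $c_2\rho$. Then $A$ can be *stowed* from $\alpha$ and later *fetched* into $\beta$. The planner ignores $A$ in between.

**Trees.** Suppose a team is partitioned into *atoms*, each with a set of admissible leaf configurations. Define

$$\mathrm{Tree}_y(A,q)=\min_{q'\text{ listed}}\big[\mathrm{dist}_y(q,q')+F(A,q')\big].$$

For an atom $A$, the value $F(A,q')$ is $0$ if $q'$ is admissible and $\infty$ otherwise. For a union of several atoms, it is the minimum of
$$\mathrm{Tree}_y(A_1,q'_{A_1})+\mathrm{Tree}_y(A_2,q'_{A_2})$$
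over splits $A=A_1\sqcup A_2$ into unions of atoms such that $(A_1,(q',y),(q'_{A_1},y))$ is sheltered. A split is executed by stowing $A_1$, executing the subtree of $A_2$, fetching $A_1$, and executing its subtree. An atom is stowed on reaching its leaf.

**Outlines.** An *outline* is a bounded sequence of known configurations $k^{-1}=S,k^0,\dots,k^m,k^{m+1}=T$ of teams $K_t$. It also specifies, for each interval $[a+1,b]$, a partition into atoms of the robots for which this is a maximal interval of absence from the $K_t$.

> **Algorithm 1.** For each guess of $L,\sigma,\rho$ and each outline, do steps 1–3 for $t=-1,\dots,m$, with $B_t=K_t\cap K_{t+1}$.
>
> 1. While $B_t$ waits at $k^t_{B_t}$, execute an optimal tree for $K_t\setminus B_t$ from its places in $k^t$. The only admissible leaf of an atom $A$ is $k^t_A$.
> 2. Let $B_t$ hop from $k^t_{B_t}$ to $k^{t+1}_{B_t}$, with no team waiting.
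> 3. While $B_t$ waits at $y=k^{t+1}_{B_t}$, execute in reverse an optimal tree for $K_{t+1}\setminus B_t$ from its places in $k^{t+1}$. A leaf $q$ is admissible for an atom $A$ that left at time $a$ if $(A,k^a_{A\cup B_a},(q,y))$ is sheltered.
>
> Choose the vertex $u$ of each stow–fetch pair independently and uniformly. Return the shortest valid plan obtained.

There are $n^{1+o(1)}$ listed configurations and polylogarithmically many outlines. The running time is therefore $f(R,\Delta,\varepsilon)n^{O(1)}$.

## IV. Analysis

**Theorem 1.** *For every $\varepsilon>0$, a randomized algorithm running in time $f(R,\Delta,\varepsilon)n^{O(1)}$ decides whether a plan exists. If so, it returns one of length at most $(3+\varepsilon)L$ with probability at least $2/3$. The function $f$ is computable.*

**Theorem 2.** *Assume that 3-SAT has no bounded-error randomized algorithm subexponential in the number of variables. Then for no fixed $\varepsilon>0$ and computable $f$ does a randomized algorithm achieve ratio $3-\varepsilon$ in time $f(R,\Delta)n^{O(1)}$.*

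### A. Basic Tools

**Lemma 1 (pulling).** *Let $\pi$ be a plan from $x$ to $y$, and let $A$ be a nonempty set of leaders. There is a plan from $x$ to some $z$ with $z_A=y_A$ such that:*

1. *Every robot uses only vertices that it uses in $\pi$.*
2. *Each configuration has a leader $i$ such that every robot is at its place in $x$, within $c$ of $y_A$, or within $c$ of $i$. If $|A|=1$, the second alternative is unnecessary.*
3. *The length is $O(\text{number of distinct vertices that }A\text{ visits in }\pi)$.*

*Proof.* Let $\pi$ have $m$ moves, and let $\pi_i(a)$ be the place of $i$ after $a$ moves. Call $(a,b)$ *bad* for $(i,j)$ if $\pi_i(a)$ conflicts with $\pi_j(b)$. One robot moves at a time, so bad pairs satisfy $|a-b|\ge2$.

Give each robot its own time $t_i\in[0,m]$. If $t_i<t_j$, put
$$g_{ij}(t)=\max\{0,\,1-\mathrm{dist}_\infty((t_i,t_j),\text{bad pairs})\},$$
and otherwise put $g_{ij}(t)=0$. These functions are continuous. Let
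$$v_i=\sum_j(g_{ij}-g_{ji})-\frac1{4R}.$$

As $s$ runs from $0$ to $1$, raise lower bounds $\beta_i(s)$ from $0$ to $m$ for one leader after another. Keep $\beta_i=0$ for the other robots. Let $F(s,t)_i$ be the point of $[\beta_i(s),m]$ nearest to $t_i+v_i(t)$.

Browder's theorem [12] states that for a cube $K$ and a continuous $F:[0,1]\times K\to K$, the set $\{(s,t):F(s,t)=t\}$ has a connected subset meeting both $s=0$ and $s=1$. At a fixed point, $t_i<m$ implies $v_i\le0$, and $t_i>\beta_i$ implies $v_i\ge0$.

Suppose $t_i<t_j$, and sum $v_k\le0$ over all $k$ with $t_k\le t_i$. The internal terms cancel, which gives $g_{ij}\le1/4$. Thus every nearest-integer rounding of $t$ gives a configuration.

If $t_i>\beta_i$, then $g_{ij}>0$ for some $j$ with $t_j>t_i$, and the rounded places of $i$ and $j$ are within distance $3$. Iterating, every robot with $t_i>0$ is within $c$ of a leader $j$ with $t_j=\beta_j>0$. This proves (2), and shows that $t=0$ when $s=0$.

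The roundings of a connected set are connected under unit coordinate steps, so they contain the required plan. By (2), they give $O(1)$ configurations per vertex visited by a leader. Removing repetitions proves (3). ∎

Taking all robots as leaders shows that the convoy plan exists whenever any plan does, and that it is within a factor $O(1)$ of optimal. In particular, feasibility is decided and $L=O(n)$. Taking one leader shows that a probe sees all of $\mathrm{Reach}_i(x,M,r)$ at depth $O(r)$, unless it reaches its cap first.

**Lemma 2.** *(a) If $z\subseteq W\cup\mathcal A$ and $z_i\in W$, then $\Phi(z,M,i)\subseteq\Phi(\mathrm{cl}^{R-1}W)$. Every robot that moves in this search starts in $\mathrm{cl}^{R-1}W$.*

*(b) Suppose $x\subseteq\mathcal A$ and $|\mathrm{Reach}_i(x,M,c_1r)|\le H$. If $U=\mathrm{Reach}_i(x,M,r)$ meets $N_1(W)$, then $U\subseteq\Phi(\mathrm{cl}^RW)$. Hence $W^+$ contains all anchors in $N_{2c+1}(U)$.*

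*Proof.* (a) Start with $B=\{i\}$. If a robot outside $B$ stands within $c+1$ of $\Phi(z_B,M\cap B,i)$, add it to $B$. Its place lies in the next closure. When there is no such robot, the outside robots can neither move nor obstruct the search, so the two searches coincide.

(b) Pull $i$ to a vertex of $U\cap N_1(W)$. The resulting configuration $z$ lies in $\mathrm{cl}(W)\cup\mathcal A$ and is $O(r)$ moves from $x$. The probe from $z$ sees all of $U$ at depth $O(r)$, because for large $c_1$ at most $H$ places occur up to that depth. Now apply (a). ∎

**Lemma 3.** *Let $Y$ be a sample at scale $\ell$. A.a.s., every configuration reachable from any $x$ by moves of $M$ can be brought into $N_c(Y\cup x)$ by $O(\ell/\Lambda^3)$ moves of $M$.*

*Proof.* If $p=1$, no moves are needed. Otherwise put $s=\lceil\ell/\Lambda^3\rceil$. Take a robot $i$ outside $N_c(Y\cup x)$ and a plan back to $x$. If $i$ visits at most $s$ vertices in this plan, pull it to $x_i$. If not, Lemma 1 shows that it can reach $s$ vertices within $O(s)$ moves. By (1), its reach at that radius meets $Y$, so pull it to a vertex of $Y$. All displaced robots end in $N_c(Y\cup x)$, so $R$ rounds suffice. ∎

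**Definition 1.** A vertex $u$ is an *exit*, written $u\in\mathrm{Ex}(x,M,r)$, if at most $r$ moves of $M$ lead from $x$ to a configuration in which:

- a robot of $M$ is at $u$;
- every robot is within $c$ of $u$ or at its place in $x$;
- at least one robot is at its place in $x$.

A team with few exits can be planned almost optimally.

**Theorem 3.** *Fix a bounded $b\ge2$. Given $x$, $y$ and $\ell\le n^2$, one can build in time $O(1)\cdot n^{O(1)}$ a random subgraph of the configuration graph with the following property. Suppose $\pi$ is a plan from $x$ to $y$ of length at most $\ell$, and $|\mathrm{Ex}(x,c_0\ell)|\le\ell\Lambda^b$. Then a.a.s. the subgraph contains a plan from $x$ to $y$ in which each robot makes at most $O(\ell/\Lambda)$ more moves than in $\pi$.*

The proof is in Appendix A.

### B. The Upper Bound

The proof of Theorem 1 extracts an outline from an optimal plan $\pi$, and then exhibits cheap trees for it. Exhaustive search to depth $\log n/\log(2R\Delta)$ takes polynomial time, so $L$ may be assumed to exceed any bounded quantity.

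**Choosing the scale.** Let $Q$ be large in terms of $R$ and $\Delta$. No implicit constant below depends on $Q$. Let $E=2^R+2$, and let $J$ be large in terms of $Q$ and $\varepsilon$. For $0\le j\le J+E$, put
$$r_j=Q^j\lfloor L/(JQ^{J+E})\rfloor,\qquad H_j=L\Lambda^{J+E+2-j}.$$

Pad $\pi$ by waiting until a multiple of $r_J$. At each multiple $\tau$ of $r_0$, use Lemma 3 to insert a round trip to a configuration $x(\tau)\subseteq\mathcal A$. This adds $o(L)$ moves. The modified plan is still called $\pi$.

A vertex $u$ is a *center* for a nonempty set $A$, within $r$ moves of $x$, if $r$ moves suffice to bring $A$ into $N_c(u)$ with all other robots ending at their places in $x$. Let $\lambda_A(\tau)$ be the least $j$ such that $A$ has at least $H_j$ centers within $r_j$ moves of $x(\tau)$, or $\infty$ if there is none.

If $|\tau-\tau'|\le r_j$ and $j\le j'<J+E$, then

$$\lambda_A(\tau)\le j'\ \Longrightarrow\ \lambda_A(\tau')\le j'+1. \tag{2}$$

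Indeed, go from $x(\tau')$ to $x(\tau)$, take $A$ to its center, and let the others return. This fails only for the $O(L)$ centers near $\pi$.

Call $\tau$ *bad* for $j$ if some $\lambda_A(\tau)$ lies in $[j,j+E]$. Each $\tau$ is bad for $O(1)$ values of $j$. Fix $j\in[1,J]$ for which an $O(1/J)$ fraction of the $\tau$ are bad. Put $\sigma=r_j$, $\rho=Q^E\sigma$, and $x^t=x(t\sigma)$ for $t=0,\dots,m$. The part of $\pi$ between $x^t$ and $x^{t+1}$ is a *window*. It has at most $2\sigma$ moves.

For each $t$, choose $j(t)\in[j+1,j+E-1]$ such that no $\lambda_A(t\sigma)$ equals $j(t)+1$. Write $\rho(t)=r_{j(t)}$ and $H(t)=H_{j(t)}$. Call $A$ *detachable* at $t$ if $\lambda_A(t\sigma)\le j(t)$. This gives a gap:

> **(G)** A detachable set has at least $H(t)$ centers within $\rho(t)$ moves of $x^t$. Any other nonempty set has fewer than $H(t)/\Lambda$ centers within $Q\rho(t)$ moves.

A window is *changing* if its two ends have different detachable sets. By (2), every $\tau$ in such a window is bad. So there are $O(L/(J\sigma))$ changing windows.

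A *parking* of a detachable set is its final configuration for a uniformly random center. The corresponding plan from $x^t$ is its *route*. A random vertex is *diffuse* if each value has probability $O(1/(\Lambda L))$. The places in a parking are diffuse. One fact is used repeatedly: a diffuse vertex is a.a.s. farther than $3c$ from an independently chosen set of $O(L)$ vertices. It is needed only a bounded number of times.

The minimal detachable sets are called *clusters*. Their members are *free*, and the other robots are *bound*. For a robot $i$ bound at $t$, put $U_{i,t}=\mathrm{Reach}_i(x^t,\rho(t))$. This set contains the path of $i$ in both adjacent windows.

**Lemma 4.** *At each time $t$:*

*(a) Clusters are disjoint, and every detachable set is a union of clusters.*

*(b) If $i$ is bound, then $|\mathrm{Reach}_i(x^t,c_1\rho(t))|=O(H(t)/\Lambda)$. In particular, Lemma 2(b) applies to $U_{i,t}$, and $U_{i,t}\subseteq\Phi(x^t,i)$.*

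*(c) If $i$ lies in a cluster $C$, the probe $\Phi(x^t,i)$ sees $\Omega(H(t))$ places, at depth $O(\rho(t))$, for which the displaced robots include $C\setminus\{i\}$ and no bound robot. Consequently $x^t_C\subseteq\{x^t_i\}^+$.*

*Proof.* (a) Take independent parkings of detachable sets $A$ and $B$. Execute the route of $A$, then the route of $B$ without $A$, and then the reversed route of $A$ without $B\setminus A$. This is a.a.s. valid. By (G), $B\setminus A$ is empty or detachable, and both assertions follow.

(b), (c) Whenever $i$ is pulled to $u$, or seen at $u$ in a probe, $u$ is a center for the set formed by $i$ and the displaced robots. By (G), among the places reached in $O(\rho(t))$ moves, this set is detachable for all but $O(H(t)/\Lambda)$. A bound robot belongs to no detachable set, whereas a free robot reaches $\Omega(H(t))$ places. The last assertion follows from Lemma 2(a). ∎

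**The core.** Start from $S\cup T$ and apply $^{++}$ repeatedly. After a bounded number of rounds, one obtains a set $W$ such that $W$ and $W^{++}$ meet the same sets $U_{i,t}$. A robot bound at $t$ belongs to the *core* $K_t$ if $U_{i,t}$ meets $W$. Otherwise it is *floating*. Lemmas 2 and 4 give the following facts.

- **(K1)** If $i\in K_t$, then $x_i^{t-1},x_i^t,x_i^{t+1}\in W^+$. Hence a robot bound at consecutive times is core at both or floating at both. Robots bound at $0$ or $m$ are core. The set $D$ of robots that are always bound therefore lies in every $K_t$.
- **(K2)** If $i$ floats at $t$, then $x_i^t\notin W^{++}$. Hence $U_{i,t}$ misses $N_1(W^+)$, and $x_i^t$ is farther than $2c+1$ from every probe $\Phi(x^s,i')$ with $x^s_{i'}\in W^+$.
- **(K3)** A cluster at $t$ cannot contain both a robot that is core at $t+1$ and one that floats at $t+1$. Otherwise (K1) and Lemma 4(c) would put the place of the latter at time $t$ in $W^{++}$. The same holds for $t-1$.

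The next lemma lets a waiting team make way for others and then return exactly to its places.

**Lemma 5.** *Let $D\subseteq B$, let $A$ be disjoint from $B$, and let $a$ be a time. Let $\omega$ be a random, a.a.s. valid plan of length $O(L)$ for $A\cup D$, from $(z,x_D^s)$ to $(z',x_D^{s'})$. Assume that:*

- *each place in $z$ and $z'$ is diffuse or, provided $B\subseteq K_a$, is a floating place $x_i^t$;*
- *a.a.s., $D$ stays farther than $c$ from $z'$ during $\omega$.*

*Then a.a.s. some plan from $(z,x_B^a)$ to $(z',x_B^a)$ has length $O(1+\text{moves of }A\text{ in }\omega)$.*

*Proof.* For each $t$ and each robot $i$ free at $t$, independently choose a uniformly random place from Lemma 4(c), together with its search path.

While $A$ stands at $z$, let $B$ follow $\pi$ from time $a$ to time $m$ and then back to time $0$. Whenever a robot $i$ that is still following is free at the current time, the following robots execute the path chosen for $i$. Robot $i$ and the displaced robots are left behind. A.a.s. they obstruct neither $\pi$, nor $\omega$, nor the other chosen paths. At the end, exactly $D$ is still following.

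Move $D$ to time $s$, execute $\omega$, and return $D$ to time $0$. Then undo the first stage while $A$ stands at $z'$.

Outside $\omega$, the team $B$ uses $O(L)$ vertices chosen independently of $z$ and $z'$. If $B\subseteq K_a$, then by (K1) these vertices are within $c$ of the probes in (K2). So a.a.s. they are farther than $c$ from $z\cup z'$, and the plan is valid.

Apply Lemma 1 with leaders $A$. No robot of $B$ can end within $c$ of $z'$, so $B$ ends at $x_B^a$. ∎

In every application, $D$ stands still or moves along $\pi$ and along routes, so it stays inside its sets $U_{i,t}$. The second assumption then holds. For floating places it follows from (K2). For a parking and its own route it follows from $|U_{i,t}|=o(H(t))$. In all other cases it follows from independence.

Now fix $B$ with $D\subseteq B\subseteq K_a$, and put $y=x_B^a$. A cluster $C$ at time $t$ is *clear* if no vertex of $\mathrm{Reach}_i(x^t,\rho(t))$, for $i\in C$, conflicts with $y$.

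**Lemma 6.** *(a) If $C$ is clear, then $x_C^t$ has $O(H(t))$ exits within $\rho(t)$ moves, for the team $C$ with the vertices in conflict with $y$ deleted.*

*(b) Suppose $C$ is not clear, $A\subseteq C\setminus B$, and $z$ is a parking of $C$. Then a.a.s. $(z_A,y)$ is within $O(\rho)$ moves of a configuration contained in $N_{2c+1}(y)$.*

*Proof.* (a) Otherwise, one nonempty proper subset $A\subset C$ is the displaced set for at least $H(t)$ exits. Choose such an exit $u$ at random, and independent parkings $z,\tilde z$ of $C$.

With $D$ standing at $y_D$, bring $C$ from $z$ to $x^t_C$, follow the plan to $u$, and park $C\setminus A$ as in $\tilde z$. Since $C$ is clear, this is a.a.s. valid. Apply Lemma 5 with all robots outside $C$ waiting at their places in $x^t$. Prepend the route of $z$, and append the reversed route of $\tilde z$ without $A$.

This shows that $A$ has $\Omega(H(t))$ centers within $O(\rho(t))$ moves of $x^t$. By (G), $A$ is detachable, contradicting the minimality of $C$.

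(b) Some $i\in C$ can reach a vertex $v\in N_1(y)$ within $\rho(t)$ moves. For each center $u$ of $C$, start at the end of its route and pull $i$ back through $x^t$ to $v$. Call the result $w^u$. Let $A^u$ be the robots of $C$ that are not within $c$ of $v$. They are still parked at $u$, and $i\notin A^u$.

Suppose every $A^u$ is nonempty. The set $A^u$ and the places of the other robots in $w^u$ take $O(1)$ values. So $\Omega(H(t))$ centers agree in these with one center $u_0$. For all but $O(L)$ of them, the other robots can return from $w^u$ to $x^t$ by reversing the plan for $u_0$. Then $A^{u_0}$ is detachable, a contradiction.

So some configuration $w$ within $O(\rho)$ moves of $x^t$ has all of $C$ in $N_c(v)$. From $(z_A,y)$, let $B$ follow $\pi$ to time $t$. Then let $A\cup B$ reverse the route of $z$ and proceed to $w$. Lemma 1 with leaders $A$ gives the assertion. ∎

The *blocks* at time $t$ are the clusters and the set of floating robots. Fix independent parkings of all clusters. For $A$ inside a block, let $z_A^t$ be the restriction of the parking if the block is a cluster, and $x_A^t$ if it is floating.

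**Lemma 7.** *Let $A$ be disjoint from $B$. Suppose that at each time of an interval $I$, the set $A$ lies in one block, and that at some time of $I$ this block is a cluster. Let $s,t\in I$. Suppose $A$ makes $\mu$ moves in $\pi$ between $s$ and $t$, and $\nu$ of the windows between them are changing. Then a.a.s.*
$$\mathrm{dist}_y(z_A^s,z_A^t)\le\mu+o(L)+O(\rho)(1+\nu).$$

*Proof.* Parkings are listed, and so are the configurations $x^\tau_C$ of clusters, by Lemma 4(c). Consider a maximal run of times in $I$ at which $A$ floats. Start at an adjacent cluster time and apply Lemma 2(b) once per window. This gives one vertex $v$ such that $x_A^\tau\subseteq\mathrm{List}(\{v\})$ and $U_{i,\tau}\subseteq\Phi(\mathrm{List}(\{v\}))$ for all $i\in A$ throughout the run.

Consecutive configurations $z_A^\tau,z_A^{\tau+1}$ are joined by a hop of length $O(\rho)$. To see this, apply Lemma 5 to the reversed route, the window and the next route, omitting routes at floating times.

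By Lemma 6(b), the times at which $A$ is in a cluster that is not clear fall into $O(1)$ classes. Any two times in a class are joined by a hop of length $O(\rho)$. On meeting such a time, hop to the last time of its class that does not pass $t$, and then take one more step if needed. This happens $O(1)$ times. Cross each remaining changing window, and each window entering such a time, by one hop as well.

What remains is $O(1+\nu)$ runs of unchanging windows. In each run, $A$ floats or lies in a fixed clear cluster $C$. At the ends of a run, pass between $z_A^\tau$ and $x_A^\tau$ at cost $O(\rho)$, which is possible because clear routes avoid $y$.

Inside a run, Theorem 3 gives a hop from $x_A^\tau$ to $x_A^{\tau+1}$ with $o(\sigma)$ extra moves. For a cluster, apply it to $C$, using Lemma 6(a) and $2c_0\sigma\le\rho(\tau)$. For floating robots, apply it to $A$ on $\Phi(\mathrm{List}(\{v\}))$. That set has size $\sigma$ times a polylogarithmic factor, and the window avoids $y$ by (K2). ∎

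**The outline and its trees.** Take $k^t=x^t_{K_t}$. Put $x^{-1}=S$ and $x^{m+1}=T$, with all robots in $K_{-1}$ and $K_{m+1}$. These configurations are known, by (K1). Two robots with the same interval of absence belong to the same atom if they share a block at every time of that interval. This definition is symmetric under time reversal.

Consider the robots that leave the core after time $a$, and let $y=x^a_{B_a}$. (For $a=-1$, the lemmas above are used with time $0$.) By (K1), these robots are free at $a+1$.

Let $C$ be a cluster at $a+1$. Execute the window, park $C$, and reverse the window without $C$. This a.a.s. valid plan takes $O(\rho)$ moves. Its restrictions supply the shelters needed to split the leaving robots according to clusters. They also supply a hop between $x_A^a$ and $z_A^{a+1}$ for each set $A\subseteq C$ of leaving robots.

Each part $A$ now travels, by Lemma 7, to the last time $t$ up to which it remains within one block. By (K1) and (K3), its members that are not free at $t+1$ are all core or all floating. Split off the sets $A_1=A\cap C$, for clusters $C$ at $t+1$, until one part remains.

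These splits are sheltered at $z_A^t$. Reverse the route of $z_A^t$, if it has one, execute the window, and take $A_1$ to a fresh parking of $C$. Then let the other robots retrace their steps. Lemma 5, applied to this plan for $A$ and for $A_1$, gives the two required convoy plans for most centers, provided $c_2$ is large.

Parts that lie in a block at $t+1$ continue in the same way. A part that lies in $K_{t+1}$ is an atom. It travels back to $z_A^{a+1}$ and hops to its leaf $x_A^a$. This is a feasible tree for step 1.

The mirror construction gives a tree for step 3, except that each atom stops at $z_A^{a+1}$ and makes no return trip. This leaf is admissible. A fresh parking of the atom's cluster at $a+1$ is $O(\rho)$ moves from $k^a_{A\cup B_a}$, as shown above, and $O(\rho)$ moves from the leaf, by Lemma 5.

In step 2, the core robots stay in $\Phi(\mathrm{List}(\emptyset))$. Theorem 3 therefore gives that hop with $o(\sigma)$ extra moves.

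**Cost and validity.** A move of $\pi$ is charged once if its robot is core at both ends of the window, and at most three times otherwise. The core changes only in changing windows and in the two added windows. Each such window creates $O(1)$ travels and stow–fetch pairs, and lies within $O(1)$ travels. The optimal trees for this outline therefore give total length at most
$$3L+o(L)+O\!\left(\rho\cdot\frac{L}{J\sigma}\right)=3L+o(L)+O(Q^EL/J)\le(3+\varepsilon)L.$$

There are boundedly many stowed configurations. Each is diffuse and independent of the $O(L)$ vertices used by the other robots while it is stowed. So the assembled plan is a.a.s. valid, concluding the proof of Theorem 1.

### C. The Lower Bound

A *projection game* has left and right variables with at most $N$ labels each. A constraint $e=(u,v)$ requires that a map $\varphi_e$ send the label of $u$ to the label of $v$.

Under randomized ETH, for every $\delta>0$, satisfiable games with $k$ constraints cannot be distinguished in time $f(k)N^{O(1)}$ from games in which at most a $\delta$ fraction of the constraints can be satisfied. This follows from the constant gap for parameterized 2-CSP [13], the standard constraint–variable conversion, and alphabet-independent parallel repetition for projection games [14].

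**Roadmaps.** Fix an integer $q\ge1$. Create one robot for each tuple $e=(e_1,\dots,e_q)$ of constraints $e_j=(u_j,v_j)$, so that $R=k^q$. Its roadmap has layers $t=0,\dots,q$. Layer $t$ has one corridor of $\ell$ edges for each tuple of labels for
$$(v_1,\dots,v_t,u_{t+1},\dots,u_q).$$

The far end of corridor $a$ in layer $t-1$ is connected to the near end of corridor $b$ in layer $t$, where $b$ results from applying $\varphi_{e_t}$ to coordinate $t$ of $a$. All connections into $b$ form one tree rooted at its near end. Another tree joins the start to the near ends of layer $0$, and a third kind joins the far ends of layer $q$ to the target. All trees have at most two children per vertex, and all their leaves have depth $d=\lceil q\log_2N\rceil+1$.

The *$t$-head* is the part of the roadmap from the start through layer $t$. It is determined by $(e_1,\dots,e_t,u_{t+1},\dots,u_q)$. The *$t$-tail* is the part from layer $t$ to the target. It is determined by $(v_1,\dots,v_t,e_{t+1},\dots,e_q)$.

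If two robots have the same data for their $t$-heads, identify these heads. Declare their places in conflict when they are at distance exactly $2$ within this head. Do the same for tails. Then $\Delta\le3+12(q+1)R$.

**Satisfiable games.** Each robot follows the corridors of a satisfying labeling, and the robots advance in rounds of one edge each. Within a shared head or tail, two robots are at distance at most $1$. The cost per robot is $(q+1)\ell+(q+2)d$.

**Games of value at most $\delta$.** Consider any plan. A *crossing* of layer $t$ is a passage through a corridor between its first and last interior vertices, in either direction. It takes at least $\ell-2$ moves. Each robot crosses each layer an odd number of times.

Robots with a common $t$-head start at distance $0$ and cannot reach distance $2$ within it. When the first of them reaches the far end of a corridor in layer $t$, all of them have therefore crossed that corridor. Call it $P_t(e)$. It depends only on the head data. By time reversal, each robot also crosses a corridor $P'_t(e)$ that depends only on the tail data.

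Suppose robot $e$ crosses two layers $t<t'$ only once each, and put $j=t+1$. These crossings use $P_t(e)$ and $P'_{t'}(e)$. Between them, the connection after layer $t$ applies $\varphi_{e_j}$ to coordinate $j$, and all later connections preserve that coordinate. Hence
$$\varphi_{e_j}\big(P_t(e)_j\big)=P'_{t'}(e)_j.$$

Fix all entries of $e$ except $e_j$. Then $P_t(e)_j$ depends only on $u_j$, and $P'_{t'}(e)_j$ depends only on $v_j$. Together they define a labeling of the game. So the displayed equality holds for at most a $\delta$ fraction of the robots.

Thus all but a $(q+1)^2\delta$ fraction of the robots cross at least $q$ layers three or more times. The average cost per robot is at least
$$\big(1-(q+1)^2\delta\big)(3q+1)(\ell-2).$$

Choose $q$ large, then $\delta$ small, and then $\ell$ a large constant multiple of $d$. The ratio between the two cases exceeds $3-\varepsilon$. The parameters $R$ and $\Delta$ depend only on $k$ and $q$, and the instance has size polynomial in $N$ and $k$. This concludes the proof of Theorem 2.

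## V. Discussion

Under randomized ETH, no search procedure for bounded-degree tensor roadmaps, dRRT\* included, can guarantee a fixed ratio below three in time $f(R,\Delta)n^{O(1)}$. Every ratio above three can be guaranteed. Theorem 3 gives ratio $1+o(1)$ when $n/L$ is polylogarithmic, and Appendix B transfers the upper bound to continuous robots.

The function $f$ is enormous, so Algorithm 1 is not a practical planner. The lower bound concerns roadmaps with explicitly given conflicts, and is not claimed for a particular robot shape such as discs. The threshold for specific shapes, and for makespan, is left open.

## Appendix

### A. Proof of Theorem 3

The notation here is independent of Section IV-B. Put $\gamma=(R+2)^{R(R+1)}$, $h=2R\gamma$ and $\kappa=\lceil n^{2/h}\rceil$. For $0\le k\le h$, define
$$\ell_k=\min(\kappa^k,\ell),\qquad r_k=c_3k\ell_k,\qquad H_k=\ell_k\Lambda^{b+7R(h-k)},$$
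where $c_3$ is large. Set $c_0=c_3h$.

**The subgraph.** Let $Y_k$ be a sample at scale $\ell_k$, with probability $p_k$. Put $\mathcal A_h=x\cup y$ and $\mathcal A_k=N_{Rc}(Y_k\cup\mathcal A_{k+1})$ for $k<h$. Every vertex belongs to $\mathcal A_0$.

The level-$k$ closure uses anchors $\mathcal A_k$ and cap $2H_{k+1}$. Let $X(W)$ be the union, over $k<h$, of the sets obtained from $W$ by applying the level-$k$ operator $^+$ a total of $R$ times.

By (1), only $\kappa$ times a polylogarithmic number of anchors lie near any probe. Hence $|\mathrm{cl}(W)|+1\le(|W|+1)^R\kappa^2$. For $|W|\le2R$, this gives $|X(W)|\le h\kappa^\gamma=O(n^{1/R})$.

The subgraph is induced by the configurations contained in
$$N_c\big(X(x\cup y)\cup X(v_1)\cup\dots\cup X(v_5)\big)$$
for some vertices $v_1,\dots,v_5$. There are $O(n^6)$ of them.

**Pieces.** A *level-$k$ piece* is a plan of at most $2\ell_k$ moves whose end configurations lie in $\mathcal A_k$. Its *active* robots are those that move. A piece with start $\alpha$ and active set $M$ is *tame* if $|\mathrm{Ex}(\alpha,M,r_k)|\le H_k$. The plan $\pi$ is the root piece. It has level $h$, counts every robot as active, and is tame.

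Consider a tame piece of level $k+1\ge2$, with start $\alpha$ and active set $M$. All plans in its refinement move only robots of $M$. Cut it every $\ell_k$ moves, and use Lemma 3 to insert round trips that put the cuts in $\mathcal A_k$. This gives $O(\ell_{k+1}/\ell_k)$ level-$k$ pieces and adds $O(\ell_{k+1}/\Lambda^3)$ moves.

This plan is now modified. Moves outside its pieces are called *rough*, and configurations not interior to a piece are called *junctions*. Define
$$\Psi=2\ell_k\sum_{\text{pieces}}(\text{number of active robots})+\Lambda^2(\text{number of rough moves}).$$
Initially $\Psi=O(\ell_{k+1})$. Apply the following operations as long as possible, dropping empty pieces.

- *Freeze.* Choose two junctions and a configuration $z\subseteq\mathcal A_k$ of a set $C\subseteq M$. Keep $C$ at $z$ between the junctions, and insert rough plans at both ends to reconnect. This is allowed if the result is valid and $\Psi$ decreases.
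- *Split.* Suppose the active set of a piece has two nonempty parts, and no robot of either part visits a vertex in conflict with the first or last place of a robot of the other. Execute the two parts as consecutive pieces.

Splitting preserves $\Psi$, and $\Psi$ bounds the number of pieces, so the process terminates. Call the result the *schedule* of the parent piece.

The schedule has $O(\ell_{k+1}/\ell_k)$ pieces, $O(\ell_{k+1}/\Lambda^2)$ rough moves, and length at most $3\ell_{k+1}$. Neither operation increases any robot's number of moves within pieces.

**Claim 1.** *Each $u\in Y_k$ is an exit, within $r_k$ moves, of fewer than $\Lambda^{6R}$ pieces of the schedule.*

*Proof.* The *$C$-weight* of a stretch between junctions counts $2\ell_k$ for each piece and each member of $C$ active in it, plus the rough moves of $C$. It bounds the number of moves of $C$. Deleting these moves lowers $\Psi$ by at least this weight.

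Suppose the claim fails. The proof constructs, for $s=1,\dots,R$, a set $C$ of $s$ robots, a configuration $z\subseteq N_{(s-1)c}(u)$ of $C$, a number $r\ge\Lambda\ell_k$, and $\Lambda^{6(R-s+1)}$ nonoverlapping stretches. Each stretch has $C$-weight at least $r/\Lambda$, and contains a junction within $r$ moves of a configuration extending $z$. For $s=1$, take the given pieces and $r=\Lambda\ell_k$.

Group the stretches consecutively, $\Lambda^4+2$ at a time. In one group, let $I$ run from the designated junction of the first stretch to that of the last. Its $C$-weight $w$ is at least $\Lambda^3r$.

Try to freeze $C$ at $z$ throughout $I$. At the first junction, go to the extension of $z$ and let the other robots return. Do the reverse at the last junction. This adds at most $4r$ rough moves, so it would lower $\Psi$. It must therefore be invalid.

Hence, somewhere on $I$ or on the two access plans, a robot $j\notin C$ occupies a place in conflict with $z$. From that configuration, pull $C$ back to $z$. The result has $j$ in $N_c(z)$ and is $O(w)$ moves from a junction of $I$.

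There are $O(\Lambda)$ possibilities for $j$, its new place, and $\lfloor\log_2w\rfloor$. Keep the stretches $I$ with the most frequent choice, add $j$ to $C$, and replace $r$ by $\Lambda2^{\lfloor\log_2w\rfloor}$. This gives the next stage. When $s=R$, no robot $j$ exists, which is a contradiction. ∎

The next two claims use the following observation. Suppose a plan with vertex set $Z$ leads from $\alpha$ to $\alpha'$ in at most $3\ell_{k+1}$ moves of $M$. Then, for $M'\subseteq M$,

$$\mathrm{Ex}(\alpha',M',r)\setminus N_{c+1}(Z)\subseteq\mathrm{Ex}(\alpha,M,r+6\ell_{k+1}). \tag{3}$$

Indeed, the robots near the exit can stay there while the others retrace that plan.

**Claim 2.** *The pieces of the schedule that are not tame have total length $O(\ell_{k+1}/\Lambda)$.*

*Proof.* Fix in advance a shortest plan for each pair of configurations and each moving set. Join $\alpha$ and the consecutive endpoints of pieces by these plans, and let $Z$ be their vertex set.

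By (3), all exits of the pieces lie in $\mathrm{Ex}(\alpha,M,r_{k+1})\cup N_{c+1}(Z)$. By (1), this set contains
$$O(p_kH_{k+1}+\Lambda^2\ell_{k+1}/\ell_k)=O(p_kH_{k+1})$$
vertices of $Y_k$.

Each piece that is not tame has at least $p_kH_k/2$ exits in $Y_k$. By Claim 1, the number of such pieces is
$$O(\Lambda^{6R}H_{k+1}/H_k)=O\big(\ell_{k+1}/(\Lambda\ell_k)\big).\qquad∎$$

Replace each maximal rough stretch, and each piece that is not tame, by the plan of Lemma 1 with all robots as leaders. Refine the tame pieces recursively. A tame piece of level $1$ is kept and serves as its own schedule.

There are $O(\ell/\ell_k)$ pieces at level $k$. So each robot makes $O(\ell/\Lambda)$ extra moves in total. It remains to show that this plan lies in the subgraph.

**Claim 3.** *Let a tame piece of level $k+1\ge1$ have start $\alpha$ and active set $M$. Let $\alpha'\subseteq\mathcal A_k$ be a configuration of its schedule. Put $U_i=\mathrm{Reach}_i(\alpha,M,3h\ell_{k+1})$.*

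*(a) If $M$ is not the whole team, then $\alpha'_M\subseteq X(v)$ for every $i\in M$ and $v\in U_i$.*

*(b) Otherwise, $\alpha'\subseteq X(x\cup y)$ or $\alpha'\subseteq X(v)$ for some $v$.*

*Proof.* Suppose first that the size condition of Lemma 2(b) holds for every $U_i$. In case (a) it always does, since pulling makes every reachable place an exit.

If $U_i$ meets $N_1(W)$, then $W^+$ contains all anchors in $N_1(U_i)$. For the root, take $W=x\cup y$. Any other piece cannot be split. So across each bipartition of $M$, an endpoint place on one side, which is an anchor, is adjacent to a vertex visited on the other side. Starting from $W=\{v\}$, each application of $^+$ therefore reaches a further robot. After $R$ applications, all anchors in all the $U_i$ are covered.

Suppose instead that the size condition fails for a robot $i$. Then the probe from $\alpha'$ with leader $i$ sees $2H_{k+1}$ places at depth $O(\ell_{k+1})$. If some robot never moved in this search, all these places would be exits of $\alpha'$. By (3), with $c_3$ large, this would contradict tameness. So every robot moves, and Lemma 2(a) gives $\alpha'\subseteq X(\alpha'_i)$. ∎

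Now consider such a configuration $\alpha'$ in the schedule of a piece $P$. If everyone is active in $P$, Claim 3(b) applies.

Otherwise, let $P'$ be the highest ancestor of $P$, possibly $P$ itself, in which not everyone is active. Claim 3(b) covers the start of $P'$, and hence all robots inactive in $P'$. Let $v$ be the starting place of a robot $i$ active in $P$. It belongs to the set $U_i$ of every piece from $P'$ down to $P$. For each remaining robot, apply Claim 3(a) to the lowest of these pieces in which it is active. This puts its place in $X(v)$.

Thus $\alpha'\subseteq X(x\cup y)\cup X(v)\cup X(v')$ for two vertices $v,v'$. Every configuration of the final plan lies within distance $c$ of the union of two such configurations and one further vertex. It therefore belongs to the subgraph, concluding the proof of Theorem 3.

### B. Continuous Robots

Following [1], a trajectory is *$\delta$-robust* if it keeps Euclidean distance at least $\delta$ from the forbidden composite configurations. Its cost is the sum of the robots' path lengths.

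**Corollary 1.** *Let each robot be holonomic with configuration space $[0,w]^k\times[0,1]^{d-k}$, where $k\le3$ and $w\ge1$. Suppose two robots can collide only if their first $k$ coordinates are within distance $1$. Assume oracles that test whether a segment is free for a robot, and whether a pair of placements is within a given distance of a colliding pair.*

*Given $\delta,\varepsilon\in(0,1)$, suppose a $\delta$-robust trajectory of cost $C$ exists. Then a collision-free trajectory of cost at most $(3+\varepsilon)C$ is found with probability at least $2/3$, in time $f(R,d,\delta,\varepsilon)w^{O(1)}$.*

*Proof.* If $\|S-T\|<\delta$, the straight trajectory is free and optimal. So assume $C\ge\delta$. Put $a=\delta/20$ and $\mu=\varepsilon a/(100R)$.

For each robot, take its start, its target, and the free points of a grid of covering radius $\mu$. Join them by all free segments of length at most $3a$. Subdivide each segment into the fewest equal edges of length at most $\mu$. Declare two vertices in conflict if their pair is within $2\mu$ of a colliding pair.

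Then $\Delta$ is bounded in terms of $R,d,\delta,\varepsilon$. Every plan is collision-free and costs at most $\mu$ per move.

Cut each robot's robust path into arcs of length between $a$ and $2a$, using a single arc if the path is shorter. Round the interior cut points to the grid. Let each robot traverse the corresponding segment when its arc ends. It stays within $3a$ of its position on the robust trajectory, so this is a plan.

The number of moves times $\mu$ is at most $C+3\mu(C/a+R)\le(1+\varepsilon/25)C$. Apply Theorem 1 with $\varepsilon/2$. ∎
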